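# Mixed Linear Regression in Polynomial Time Beyond Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed Linear Regression (MLR) is a basic model for labeled data drawn from several hidden populations. For a growing number $k$ of general regressors, polynomial-time algorithms were found only recently, and they require standard Gaussian covariates. We remove this requirement. The covariates may follow any unknown sub-Gaussian distribution, perturbed by independent Gaussian noise of any fixed size. For every such design, our algorithm learns the mixture to Wasserstein accuracy $\epsilon$ in time polynomial in $k$, $1/\epsilon$ and the dimension $d$, from a number of samples linear in $d$. The weights must be at least inverse polynomial, and the label noise must be at most a constant multiple of $\epsilon$ or of the separation between the regressors. No initialization or linear independence is needed. The algorithm also learns the conditional law of the label in total variation, without separation. It recovers the characteristic function of the mixing measure at doubling frequencies, solving one least squares problem per frequency.

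## 1 Introduction

Data collected from many users rarely follow a single regression model. In MLR, each label is produced by one of $k$ unknown linear models, and the learner is not told which one. Such data also rarely have Gaussian covariates.

Diamandis et al. (2021) proposed to fit MLR under a general covariate distribution by minimizing a Wasserstein distance. Their aims were a globally convergent method, sample complexity linear in the dimension, and updates that a federated server can average. For general $k$, their method is guaranteed to reach a stationary point. Global optimality is shown for two symmetric components, given a reference vector whose projection agrees in sign with that of the true regressor almost surely. This leaves open whether MLR with many components can be solved efficiently under general covariates.

Some condition on the covariates is needed. The problem is NP-hard for arbitrary designs (Yi et al., 2014). It can also be unidentifiable: for $x$ uniform on $\{\pm1\}^d$, the balanced mixtures with regressors $\pm e_1$ and $\pm e_2$ generate the same data. Following smoothed analysis (Spielman and Teng, 2004), we take an arbitrary sub-Gaussian vector and add a small Gaussian perturbation. We show that this makes MLR solvable in polynomial time.

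Our contributions are the following.

1. We give an algorithm that learns $k$-component MLR in Wasserstein distance, for every smoothed sub-Gaussian design, in polynomial time and from a number of samples linear in $d$ (Theorem 2). The design is unknown to the algorithm.
2. We show that the same algorithm learns the conditional distribution of the label, with no separation assumption (Theorem 3).
3. We introduce two tools. One turns a regression fit on the design into a fit on Gaussian inputs (Proposition 4). The other raises the error of a feature map to any fixed power at polynomial cost (Proposition 3).
4. The algorithm uses the data only through averages, so it can be run by a federated server.

The exponents of our polynomials are large and depend on the size of the perturbation. The results concern tractability, and we report no experiments.

### 1.1 Related Work

**EM-based Algorithms for MLR.** For Gaussian covariates, EM converges globally with two symmetric components (Kwon et al., 2019) and locally with $k$ components (Kwon and Caramanis, 2020).

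**Many Components with Gaussian Covariates.** The dependence on $k$ was improved from exponential (Li and Liang, 2018) to subexponential (Chen et al., 2020), and then to quasi-polynomial (Diakonikolas and Kane, 2020). Diakonikolas and Kane (2025) obtained polynomial time at constant noise. The closest result to ours is that of Cao et al. (2026), who learn the distribution in total variation in polynomial time at every noise level, without knowing that level.

Both polynomial-time results assume standard Gaussian covariates, for which moments of the regressors have explicit estimators. An unknown design offers no such estimators. Our results cover far more designs. In exchange, we assume a known noise variance and a lower bound on the weights, and our total variation bound depends polynomially on the inverse noise level.

**Non-Gaussian Covariates.** Chaganty and Liang (2013) estimate moments by low-rank regression, and we use their idea to reduce the dimension. Their method needs linearly independent regressors. So does that of Sedghi et al. (2016), which also needs the score function of the design. List-decodable regression handles certifiably anti-concentrated designs, in time $d^{\mathrm{poly}(k)}$ (Karmalkar et al., 2019; Raghavendra and Yau, 2020).

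**Federated Learning with Heterogeneous Data.** Su et al. (2022) and Jain et al. (2023) allow general covariates when some agents hold many samples from a single component. We never need two samples from the same component.

**Fourier and Moment Methods.** Chen et al. (2020) used Fourier transforms of residuals for MLR. Huang and Kakade (2015) recover point masses from Fourier measurements at Gaussian frequencies. Repeated compression of features to dimension $k$ appears in Liu and Li (2022) and Diakonikolas and Kane (2025). Our sketches draw on these ideas and on the multiplication matrices of Prony's method. Our analysis also uses the recent solution of Talagrand's convexity problem by Hua et al. (2026).

### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $|u|_1$ for the $\ell_1$ norm, and $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. The letter $g$ denotes a standard Gaussian vector, and $\mathrm i=\sqrt{-1}$. A random vector $\xi$ is *$K$-sub-Gaussian* if $\mathbb E e^{\langle t,\xi\rangle}\le e^{K^2\|t\|^2/2}$ for all $t$. The 2-Wasserstein distance is $W_2$.

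## 2 Problem Formulation

We observe independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where
$$y=\langle\beta_J,x\rangle+\varepsilon,\qquad \mathbb P(J=j)=\pi_j,\qquad \varepsilon\sim\mathcal N(0,\sigma^2).$$
The variables $x$, $J\in[k]$ and $\varepsilon$ are independent. We assume $\|\beta_j\|\le1$ and $\pi_j\ge\pi_{\min}$. The goal is to learn the mixing measure $\nu^*$, which is the law of $\beta_J$.

**Assumption 1 (Smoothed design).** For a fixed $\tau\in(0,1]$, we have $x=z+\tau g$, where $z$ is independent of $g$ and $\mathbb E\cosh\langle t,z\rangle\le e^{\|t\|^2/2}$ for all $t$.

The learner knows $k,\pi_{\min},\sigma,\tau$. It does not observe $z$ and does not know its law. That law may be discrete, multimodal or supported on a manifold, and its coordinates may be dependent. For example, any distribution on the unit ball is allowed. The assumption also holds when $x$ is any mixture of Gaussians $\mathcal N(m,\Sigma)$ with $\tau^2I\preceq\Sigma\preceq I-mm^\top$.

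Multiplying each pair $(x,y)$ by a random sign preserves the model. We therefore assume that $z$ is symmetric, and hence 1-sub-Gaussian.

For any mixing measure $\hat\nu$, the conditional label distributions satisfy
$$\mathbb E_x W_2^2\big(p_{\hat\nu}(\cdot\mid x),p_{\nu^*}(\cdot\mid x)\big)\le 2W_2^2(\hat\nu,\nu^*).$$
Learning $\nu^*$ in $W_2$ thus drives the Wasserstein objective of Diamandis et al. (2021) to its global minimum.

Fix an accuracy $\epsilon$ and a resolution $\Delta$ with $0<\epsilon\le\Delta\le1$, and put
$$L=\log\frac{2}{\pi_{\min}\epsilon},\qquad N=\Big(\frac{2}{\pi_{\min}\epsilon}\Big)^{1+\sigma^2/\Delta^2}.$$
For equal weights and $\sigma=O(\Delta)$, the number $N$ is polynomial in $k/\epsilon$.

## 3 A Frequency-Doubling Approach to MLR

Let $F(v)=\sum_j\pi_je^{\mathrm i\langle\beta_j,v\rangle}$. For every design and every frequency $s$,
$$\mathbb E\big[e^{\mathrm isy+\sigma^2s^2/2}\mid x\big]=F(sx).\tag{1}$$
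Given good features, regression therefore learns $F$ at the points $sx$. Conversely, the values of $F$ at Gaussian points yield good features for a higher frequency. To alternate these steps, we must pass from the design to a Gaussian, and we must keep errors from growing.

The passage rests on two lemmas. The first writes any sub-Gaussian vector as a sum of dependent Gaussians. The second shows that, for tensor product functions, this dependence costs only a polynomial factor.

**Lemma 1 (Hua et al., 2026).** There is an absolute integer $q_0\ge4$ with the following property. For every integer $K\ge1$, every $K$-sub-Gaussian vector is, on an extended probability space, a sum of $Kq_0$ standard Gaussian vectors. The summands may be dependent.

*Proof.* Appendix A reproduces a proof for completeness. ∎

**Lemma 2.** Let $1\le r<\infty$. For $a\in[m]$, let $\mu_a$ be a probability measure and $\mathcal F_a$ a space of functions in $L^r(\mu_a)$ of dimension at most $D$. There are functions $W_a\ge0$ with $\|W_a\|_{L^r(\mu_a)}\le D$ such that, for all $G\in\mathcal F_1\otimes\dots\otimes\mathcal F_m$,
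$$|G(u_1,\dots,u_m)|\le\|G\|_{L^r(\mu_1\otimes\dots\otimes\mu_m)}\prod_aW_a(u_a)$$
whenever each $u_a$ avoids a fixed $\mu_a$-null set. In particular, if $r\ge m$, then under every coupling of the $\mu_a$,
$$\|G(u_1,\dots,u_m)\|_{L^{r/m}}\le D^m\|G\|_{L^r(\mu_1\otimes\dots\otimes\mu_m)}.$$

**Proposition 1.** Let $r\ge2$ and $c_r=(q_0(rq_0-1))^{-1/2}$. Let $E$ be a linear combination of the $k$ functions $e^{\mathrm i\langle\beta_j,\cdot\rangle}$. For every $S>0$ and every $c_rS$-sub-Gaussian $\xi$,
$$\|E(\xi)\|_{L^r}\le k^{q_0+2}\|E(Sg)\|_{L^2}.$$

*Proof.* See Appendix B for both statements. ∎

We now fix the constants, in this order:
$$q=q_0\lceil3q_0/\tau^2\rceil,\qquad M=q+5,\qquad p=2^{10}M^2,\qquad K=\lceil8/c_{8p}\rceil,$$
$$S_\star=C_0\sqrt L/\Delta,\qquad \delta=N^{-\kappa}.$$
Here $C_0$ is a large absolute constant.

We write $a\lesssim b$ if $a\le N^Cb$, where $C$ may depend on $\tau$ and on the order of a moment, **but not on $\kappa$**. Only finitely many such $C$ occur. We choose $\kappa=\kappa(\tau)$ last, large enough that each factor $N^C$ is at most $\delta^{-1/4}$. The quantities $k$, $1/\pi_{\min}$, $\sigma$, $S_\star$ and $e^{\sigma^2S_\star^2}$ are all $\lesssim1$.

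Call $X$ *tame* if $\|X\|_{L^r}\lesssim1$ for each fixed $r$. By Cauchy–Schwarz, a tame $X$ satisfies
$$\|X\|_{L^r}\lesssim\|X\|_{L^1}^{1/(2r)}.\tag{2}$$

### 3.1 Reducing the Dimension

**Proposition 2.** From $\lceil d\delta^{-13p}\rceil$ samples, a convex program yields an orthogonal projector $Q$ of rank $d_0=\min(d,k)$ such that $\max_j\|\beta_j-Q\beta_j\|\le\delta^p$ with probability at least $1-\delta$.

*Proof.* See Appendix C. ∎

Projection preserves Assumption 1. From now on, $x$ and $\beta_j$ denote the projected vectors in $\mathbb R^{d_0}$, except in Appendix C and in the statements of Theorems 2 and 3. The observed label differs from that of the projected model by at most $2\delta^p$ in $L^2$. We account for this in Appendix F.

### 3.2 Sketches and Self-Correcting Features

Define the unit vector $\varphi(v)=(\sqrt{\pi_j}\,e^{\mathrm i\langle\beta_j,v\rangle})_{j\le k}$ and the matrices $D_\ell=\operatorname{diag}(\beta_{1\ell},\dots,\beta_{k\ell})$. With $D_v=\sum_\ell v_\ell D_\ell$, we have $\varphi(v)=e^{\mathrm iD_v}\varphi(0)$. The algorithm maintains a compressed version of these matrices.

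**Definition 3.1.** A *sketch at scale $S$* consists of Hermitian matrices $A_1,\dots,A_{d_0}\in\mathbb C^{m\times m}$ and a unit vector $b\in\mathbb C^m$ for which some isometry $V:\mathbb C^m\to\mathbb C^k$ satisfies
$$\|A_\ell-V^*D_\ell V\|\le\delta/S,\qquad\|Vb-\varphi(0)\|\le\delta,\qquad\|P^\perp\varphi(Sg)\|_{L^2}\le\delta.$$
Here $P^\perp=I-VV^*$. We write $A_v=\sum_\ell v_\ell A_\ell$.

The matrices need not commute, and the algorithm does not know $V$. The choice $m=1$, $A_\ell=0$, $b=1$ is a sketch at scale $\delta$, with $V=\varphi(0)$.

The entries of $e^{\mathrm iA_v}b$ approximately span the true exponentials. This accuracy is not enough, because the later steps take roots of the error. We improve it with terms from Duhamel's expansion. Let $f_0(v)=e^{\mathrm iA_v}b$ and, for $1\le n<p$, let
$$f_n(v)=\int_{\substack{t_0+\dots+t_n=1\\ t_l\ge0}}e^{\mathrm it_0A_v}b\otimes\bigotimes_{l=1}^n\big(v\otimes e^{\mathrm it_lA_v}b\big)\,dt_1\cdots dt_n.$$
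Our feature map is
$$f(v)=\Big(\bigoplus_{n<p}f_n(v/K)\Big)^{\otimes K}.\tag{3}$$
Its dimension is $\lesssim1$. In an eigenbasis of $A_v$, the integrals are divided differences of the exponential. Hence $f(\lambda u)$ and $\partial_\lambda f(\lambda u)$ have closed forms.

**Proposition 3.** Given a sketch at scale $S\in[\delta,S_\star]$, there are linear combinations $h_1,\dots,h_k$ of the entries of $f$, with coefficients $\lesssim1$ and $h_j(0)=1$, such that the following holds. For every $4S$-sub-Gaussian $u$ and every $\lambda\in[0,1]$,
$$\big\|h_j(\lambda u)-e^{\mathrm i\lambda\langle\beta_j,u\rangle}\big\|_{L^2}+\big\|(\partial_\lambda-\mathrm i\langle\beta_j,u\rangle)h_j(\lambda u)\big\|_{L^2}\lesssim\delta^{p/2}.$$
Moreover, $f(\lambda u)$ and $\partial_\lambda f(\lambda u)$ are tame, uniformly in $\lambda$.

*Proof.* See Appendix D. ∎

### 3.3 Reducing the Design to a Gaussian

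Let $s=2S$. To make Lemma 2 applicable, we fit a function of $M$ arguments and penalize it for not being a function of their sum. For $\theta=(\theta_0,\dots,\theta_{d_0})$, define
$$\Phi(v_1,\dots,v_M)=\theta_0^\top\bigotimes_af(v_a),\qquad\Psi_\ell(v_1,\dots,v_M)=\theta_\ell^\top\bigotimes_af(v_a).$$
The targets of $\Phi$ and $\Psi$ are $F(\sum_av_a)$ and $\nabla F(\sum_av_a)$. Writing $\lambda u=(\lambda_1u_1,\dots,\lambda_Mu_M)$, define the defects
$$R_a(\lambda,u)=\partial_{\lambda_a}\big[\Phi(\lambda u)\big]-\sum_\ell u_{a,\ell}\Psi_\ell(\lambda u).$$

Take $u_1,\dots,u_M$ independent, with the following *slot laws*.

| Slots | Law |
|---|---|
| $1,\ 2$ | $sx$ |
| $3$ | $s\tau g$ |
| $4,\dots,q+3$ | $s\tau g/\sqrt q$ |
| $q+4,\ q+5$ | $sg$ |

Let $\lambda=(1-t)\lambda^0+t\lambda^1$, where $\lambda^0,\lambda^1\in\{0,1\}^M$ and $t\in[0,1]$ are uniform and independent. The loss is the convex quadratic
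$$\mathcal L(\theta)=\mathbb E\big|\Phi(sx,0,\dots,0)-e^{\mathrm isy+\sigma^2s^2/2}\big|^2+\sum_a\mathbb E|R_a(\lambda,u)|^2.\tag{4}$$
Two samples give an unbiased estimate of $\mathcal L$. Let $\mathcal E(\theta)$ be the same expression with the exponential replaced by $F(sx)$.

**Proposition 4.** In the setting of Proposition 3, suppose that $\|\theta\|\lesssim1$ and $\mathcal E(\theta)\lesssim\delta^p$. Put $\hat F(v,v')=\Phi(0,\dots,0,v,v')$. For independent $v,v'\sim\mathcal N(0,s^2I)$ and $\iota\in\{0,1\}$,
$$\|\hat F(v,\iota v')-F(v+\iota v')\|_{L^4}\lesssim\delta^{16}.$$

*Proof.* See Appendix E. ∎

### 3.4 The Algorithm

Two subroutines remain. Neither uses data.

**Refit** builds a new sketch from $\hat F$. Draw $n=\lceil\delta^{-16}\rceil$ independent points $v_a\sim\mathcal N(0,s^2I)$, and let $h=s\delta^8$. Form $n\times n$ matrices with zero diagonal and off-diagonal entries
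$$\frac{\hat F(v_{a'},-v_a)}{n}\qquad\text{and}\qquad\frac{\hat F(v_{a'}+he_\ell,-v_a)-\hat F(v_{a'},-v_a)}{\mathrm ihn}$$
in position $(a,a')$. Call their Hermitian parts $\hat G$ and $\hat G_\ell$. Let $\hat\gamma_a=\hat F(-v_a,0)/\sqrt n$. Let $U$ and $\Lambda$ hold the eigenvectors and eigenvalues of $\hat G$ with eigenvalue at least $\delta^3$, and set $W=U\Lambda^{-1/2}$. Return
$$A_\ell=W^*\hat G_\ell W,\qquad b=W^*\hat\gamma/\|W^*\hat\gamma\|.$$

**Draw** samples an approximate regressor from a sketch at scale $S$. Let $\eta=1/(2c_4S)$, and let $\chi$ be the square root of the $\mathcal N(0,\eta^2)$ density. Start from $b'=b$. For $\ell=1,\dots,d_0$, sample $w_\ell$ from the density $\|\chi(w_\ell I-A_\ell)b'\|^2$, then replace $b'$ by $\chi(w_\ell I-A_\ell)b'$ and normalize. Each density is a mixture of at most $k$ univariate Gaussians. Return $(b'^*A_\ell b')_{\ell\le d_0}$.

**Algorithm 1: Frequency doubling**

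1. Project the covariates using Proposition 2.
2. Set $S=\delta$, $A_\ell=0$ and $b=1$.
3. While $S<S_\star$:
   - Build the features (3) and set $s=2S$.
   - Average $\lceil\delta^{-2p-2}\rceil$ fresh estimates of (4) to obtain $\widehat{\mathcal L}$.
   - Minimize $\widehat{\mathcal L}$ over $\|\theta\|\le N^{C_1}$, with $C_1=C_1(\tau)$ as in Appendix F.
   - Replace the sketch using Refit, and set $S=s$.
4. Call Draw $n'=\lceil10^8\pi_{\min}^{-2}\epsilon^{-4}\rceil$ times.
5. Choose a maximal set of draws with pairwise distances above $2\epsilon/5$. Move every draw to its nearest chosen point. Output the resulting empirical measure $\hat\nu$, embedded in $\mathbb R^d$.

We count real-arithmetic operations, with exponentials, eigendecompositions and Gaussian sampling as primitives. It suffices to solve the convex programs to accuracy $\delta^{10p}$.

**Federated Learning.** The gradient of the convex objective in Step 1 is an average over samples. In Step 3, an agent with two independent covariates and one label can compute one term of $\widehat{\mathcal L}$. The server needs only the averaged coefficients of these quadratics. Step 3 therefore takes $O(\log N)$ rounds, with messages whose size does not depend on $d$.

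### 3.5 Generalization to Non-linear Features

Assumption 1 covers $x=\phi(\xi)+\tau g$ whenever $\xi$ is standard Gaussian and $\phi$ is a centered 1-Lipschitz map, such as a normalized neural network. Here the labels are generated from the perturbed features, and $\phi$ may be unknown.

It is also enough that a small fraction of the covariates is smoothed. Suppose that $x$ is $\sqrt2$-sub-Gaussian and that its law dominates $\alpha$ times a law satisfying Assumption 1. Smoothing is used only in Appendices C and E. Passing to the smoothed law there multiplies the squared errors by at most $\alpha^{-2}$. All results then hold with $N/\alpha$ in place of $N$.

## 4 Convergence Guarantees

We first show that one round doubles the scale at the same accuracy $\delta$. Global recovery follows by induction. We then turn to prediction on new covariates.

### 4.1 One-Round and Global Convergence

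**Theorem 1.** Suppose that Step 1 succeeds and that a round of Step 3 starts from a sketch at scale $S\in[\delta,S_\star]$. With probability at least $1-2\delta$, the round returns a sketch at scale $2S$.

*Proof.* See Appendix F. ∎

**Theorem 2.** Let Assumption 1 hold. Suppose either that $\epsilon=\Delta$, or that $\|\beta_j-\beta_{j'}\|\ge\Delta$ for all $j\ne j'$. With probability at least $0.9$, Algorithm 1 returns a measure $\hat\nu$ with at most $k$ atoms such that
$$W_2(\hat\nu,\nu^*)\le\epsilon,$$
and the supports of $\hat\nu$ and $\nu^*$ are within Hausdorff distance $\epsilon$. The algorithm uses at most
$$d\,\Big(\frac{2}{\pi_{\min}\epsilon}\Big)^{C(\tau)(1+\sigma^2/\Delta^2)}$$
samples, and its running time is polynomial in this bound.

*Proof.* See Appendix G. ∎

In particular, noiseless MLR with equal weights is learned from $d\cdot\mathrm{poly}(k/\epsilon)$ samples, for arbitrary regressors in the unit ball. The same holds with noise when $\sigma$ is at most a constant multiple of $\epsilon$ or of the separation.

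### 4.2 Generalization

Regressors that are closer than the noise level need not be resolved in order to predict. Let $\hat p(\cdot\mid x)$ be the spectral measure of $A_{Qx}$ at the vector $b$, convolved with $\mathcal N(0,\sigma^2)$. This is an explicit mixture of at most $k$ Gaussians.

**Theorem 3.** Let Assumption 1 hold, and let $0<\epsilon\le\sigma\le1$. Run Steps 1–3 with $\Delta=\sigma$. With probability at least $0.9$,
$$\mathbb E_x\,\mathrm{TV}\big(\hat p(\cdot\mid x),p_{\nu^*}(\cdot\mid x)\big)\le\epsilon.$$
This takes at most $d\,(2/(\pi_{\min}\epsilon))^{C(\tau)}$ samples and polynomial time. No separation is assumed.

*Proof.* See Appendix H. ∎

Our proofs need the Gaussian perturbation. We do not know whether polynomial time is possible for all log-concave designs.

# Appendix

## A Proof of Lemma 1

Nothing in this appendix is new. The first step is the comparison theorem of van Handel (2025), which builds on a tensorization argument of J. Liu. The remaining steps follow Hua et al. (2026).

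By scaling and repeating summands, take $K=1$. We may assume that $\xi$ has finite support. Indeed, its conditional expectations on finite partitions are 1-sub-Gaussian and approximate it, and the resulting couplings are tight.

**Convex order.** Talagrand's comparison theorem (Vershynin, 2018, Section 8.6) gives an absolute integer $C$ such that
$$\mathbb E\max_{t\in T}\langle t,\Xi\rangle\le C\,\mathbb E\max_{t\in T}\langle t,g\rangle$$
for every 1-sub-Gaussian $\Xi$ and finite $T$, in any dimension.

Let $H=\max_i(a_i+\langle b_i,\cdot\rangle)$ be a finite maximum, and let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$. Then $\sum_tH(\xi_t)$ is a maximum over index sequences. Group the sequences by their empirical distribution. There are polynomially many groups, and $\sum_ta_{i_t}$ is constant on each.

By bounded differences, exchanging the expectation with the maximum over groups costs $O(\sqrt{n\log n})$. Applying the comparison within each group gives $n\mathbb EH(\xi)\le n\mathbb EH(Cg)+o(n)$. Hence $\mathbb EH(\xi)\le\mathbb EH(Cg)$.

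**A coupling.** Let $\xi/(2C)$ have atoms $x_i$ with weights $p_i>0$. Consider
$$\mathcal J(a,b)=\mathbb E\log\sum_ie^{a_i+\langle b_i,g\rangle}-\sum_ip_i(a_i+\langle b_i,x_i\rangle).$$
This function is invariant under a common shift of all pairs $(a_i,b_i)$. On the subspace $\sum_ip_i(a_i,b_i)=0$, the previous step gives
$$\mathcal J\ge\tfrac12\mathbb E\max_i(a_i+\langle b_i,g\rangle).$$
The right side is positively homogeneous and positive away from the origin. So $\mathcal J$ has a minimizer.

At the minimizer, the softmax weights $w_i(g)\propto e^{a_i+\langle b_i,g\rangle}$ satisfy $\mathbb Ew_i(g)=p_i$ and $\mathbb E[gw_i(g)]=p_ix_i$. Draw an index $I$ from these weights. Then $x_I$ has the law of $\xi/(2C)$. Given $I=i$, the vector $g$ has mean $x_i$ and a log-concave density with respect to the standard Gaussian.

**Two more Gaussians.** By the contraction theorem of Caffarelli (2000), such a law is a 1-Lipschitz image of the standard Gaussian. Given $I$, the Clark–Ocone formula therefore represents $g-x_I$ as $\int_0^1H_t\,dB_t$ with $\|H_t\|\le1$. For an independent Brownian motion $B'$, the vectors
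$$g_\pm=\int_0^1H_t\,dB_t\pm\int_0^1(\mathrm{Id}-H_tH_t^\top)^{1/2}\,dB'_t$$
are standard Gaussian by Lévy's characterization. Thus $\xi=2Cx_I=C(g+g-g_+-g_-)$, and we take $q_0=4C$. ∎

## B Proofs of Lemma 2 and Proposition 1

**Lemma 2.** After discarding one $\mu_a$-null set, the $L^r$ seminorm is a norm on $\mathcal F_a$. Choose an Auerbach basis $(f_{a,i})_i$, that is, a basis of unit vectors whose coordinate functionals have norm one. By Hahn–Banach, each functional is integration against a function of unit norm in the dual of $L^r(\mu_a)$.

Integrating $G$ against products of these functions shows that each coefficient of $G$ in the product basis has modulus at most $\|G\|_{L^r(\otimes_a\mu_a)}$. Take $W_a=\sum_i|f_{a,i}|$. The last claim is Hölder's inequality. ∎

**Proposition 1.** By scaling, take $S=1$. Let $\mathcal V$ be the span of the $k$ exponentials. For fixed $v$, the function $E(v+u_1+\dots+u_m)$ belongs to $\mathcal V^{\otimes m}$.

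Apply Lemma 2 with $m=2$, $r=1$ and both marginals $\mathcal N(0,t^2I/2)$. Evaluating at $(u,-u)$ gives, almost surely,
$$|E(v)|\le\|E(v+tg)\|_{L^1}W_1(u)W_2(-u).$$
Taking square roots and expectations, we obtain
$$|E(v)|\le k^2\,\mathbb E|E(v+tg)|\qquad\text{for all }v\text{ and all }t>0.$$

Put $R=rq_0$ and $\rho=(R-1)^{-1/2}$. Let $T_\rho H(v)=\mathbb EH(\rho v+\sqrt{1-\rho^2}\,g)$. The last bound gives $|E(\rho v)|\le k^2T_\rho|E|(v)$. Nelson's (1973) inequality states that $T_\rho$ is a contraction from Gaussian $L^2$ to Gaussian $L^R$. Hence
$$\|E(\rho g)\|_{L^R}\le k^2\|E(g)\|_{L^2}.$$

By Lemma 1, $\xi=c_r(g_1+\dots+g_{q_0})$. With independent summands, this sum would have the law of $\rho g$. Lemma 2 now gives $\|E(\xi)\|_{L^r}\le k^{q_0}\|E(\rho g)\|_{L^R}$. ∎

## C Proof of Proposition 2

Let $B^\circ=\sum_j\pi_j\beta_j\beta_j^\top$ and $t_B=y^2-\sigma^2-x^\top Bx$. Then $\mathbb E[t_{B^\circ}\mid x]=0$. For symmetric $H$, we have $\operatorname{Var}(x^\top Hx\mid z)\ge2\tau^4\|H\|_F^2$. Therefore
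$$\mathbb Et_B^2-\mathbb Et_{B^\circ}^2\ge2\tau^4\|B-B^\circ\|_F^2.$$

Let $\ell_R(t)$ equal $t^2$ for $|t|\le R$, and $2R|t|-R^2$ otherwise. This loss is convex and $2R$-Lipschitz, and $0\le t^2-\ell_R(t)\le t^4/R^2$. Let $\hat B$ minimize the average of $\ell_R(t_B)$ over $n$ samples, subject to $B\succeq0$ and $\operatorname{tr}B\le1$. On this set, $\mathbb Et_B^4\lesssim1$.

Subtract the loss at $B=0$. By symmetrization and contraction, the expected uniform deviation of the empirical loss is at most
$$8R\,\mathbb E\Big\|\frac1n\sum_i\zeta_ix_ix_i^\top\Big\|=O\big(R\sqrt{d/n}\big),$$
where the $\zeta_i$ are random signs. The last estimate holds for $n\ge d$, by Bernstein's inequality and a net of the sphere. With $R=(n/d)^{1/6}$, we get
$$\mathbb E\|\hat B-B^\circ\|_F^2\lesssim R\sqrt{d/n}+R^{-2}\lesssim\delta^{13p/3}.$$

Let $Q$ project onto the top $d_0$ eigenvectors of $\hat B$. Since $B^\circ$ has rank at most $d_0$, Weyl's inequality gives
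$$\pi_j\|(I-Q)\beta_j\|^2\le\|(I-Q)B^\circ(I-Q)\|\le2\|\hat B-B^\circ\|.$$
Markov's inequality completes the proof. ∎

## D Proof of Proposition 3

**Two estimates for a sketch.** Applying Proposition 1 to each coordinate of $P^\perp\varphi$ gives
$$\|P^\perp\varphi(\xi)\|_{L^r}\lesssim\delta\qquad\text{for every }c_rS\text{-sub-Gaussian }\xi.\tag{5}$$
Next, $w(\lambda)=V^*\varphi(v+\lambda u)$ solves
$$w'=\mathrm iA_uw+\mathrm i(V^*D_uV-A_u)w+\mathrm iV^*D_uP^\perp\varphi(v+\lambda u).$$
Since $e^{\mathrm i\lambda A_u}$ is unitary, for $\lambda\in[0,1]$ we obtain
$$\|V^*\varphi(v+\lambda u)-e^{\mathrm i\lambda A_u}V^*\varphi(v)\|\le\frac{\delta|u|_1}{S}+\|u\|\int_0^1\|P^\perp\varphi(v+tu)\|\,dt.\tag{6}$$

**The residual is small.** First let $u$ be $(c_{8p}S/2)$-sub-Gaussian. Then $\|u\|$ and $|u|_1/S$ are tame. Also $\|A_\ell\|\le2$, because $S\ge\delta$. Define
$$\varrho(\lambda)=(D_uV-VA_u)e^{\mathrm i\lambda A_u}b.$$

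We bound $\varrho$ in $L^{4p}$, using (5) with $r=8p$ and Cauchy–Schwarz. By (6), replacing $e^{\mathrm i\lambda A_u}b$ with $V^*\varphi(\lambda u)$ changes $\varrho$ by $\lesssim\delta$. Writing $\varphi=\varphi(\lambda u)$,
$$(D_uV-VA_u)V^*\varphi=P^\perp D_u\varphi-P^\perp D_uP^\perp\varphi+V(V^*D_uV-A_u)V^*\varphi.$$
The last two terms are $\lesssim\delta$. For the first, note that $\mathrm iD_u\varphi=\partial_\lambda\varphi(\lambda u)$. Taylor's theorem gives
$$\|P^\perp D_u\varphi(\lambda u)\|\le\frac{\|P^\perp\varphi((\lambda+\sqrt\delta)u)\|+\|P^\perp\varphi(\lambda u)\|}{\sqrt\delta}+\sqrt\delta\,\|u\|^2.$$
Hence $\|\varrho(\lambda)\|_{L^{4p}}\lesssim\sqrt\delta$, uniformly in $\lambda\in[0,1]$.

**Correction.** Fix $j$ and let $\omega=\langle\beta_j,u\rangle$. We have $|(Vb)_j|\ge\sqrt{\pi_{\min}}/2$. Define
$$E(\lambda)=e^{\mathrm i\lambda\omega},\qquad\psi(\lambda)=\frac{(Ve^{\mathrm i\lambda A_u}b)_j}{(Vb)_j},\qquad \rho(\lambda)=\mathrm i\omega\psi-\psi'=\frac{\mathrm i\varrho(\lambda)_j}{(Vb)_j}.$$
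Then $(E-\psi)'=\mathrm i\omega(E-\psi)+\rho$ and $(E-\psi)(0)=0$. So $E=\psi+E*\rho$, where $*$ is convolution on $[0,\lambda]$. Iterating,
$$E=H+E*\rho^{*p},\qquad H=\sum_{n=0}^{p-1}\psi*\rho^{*n}.$$
It follows that $H(0)=1$ and $H'-\mathrm i\omega H=-\rho^{*p}$. The inequalities of Minkowski and Hölder give
$$\|H-E\|_{L^4}+\|H'-\mathrm i\omega H\|_{L^4}\lesssim\delta^{p/2}.\tag{7}$$

The function $\psi$ is linear in $e^{\mathrm i\lambda A_u}b$, and $\rho$ is linear in $u\otimes e^{\mathrm i\lambda A_u}b$. In both cases the coefficients are $\lesssim1$ and do not depend on $u$. Rescaling the integration variables shows that $H(\lambda)=\tilde h_j(\lambda u)$, where $\tilde h_j$ is a combination of the entries of $f_0,\dots,f_{p-1}$ with coefficients $\lesssim1$.

Tameness follows from
$$\|f_n(\lambda u)\|\le\|u\|^n,\qquad\|\partial_\lambda f_n(\lambda u)\|\le(n+\|A_u\|)\|u\|^n.$$

Finally, set $h_j(v)=\tilde h_j(v/K)^K$. If $u$ is $4S$-sub-Gaussian, then (7) applies to $u/K$. The two errors for $h_j$ are the two errors in (7) multiplied by tame factors. They are therefore $\lesssim\delta^{p/2}$ in $L^2$. ∎

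## E Proof of Proposition 4

Put $\gamma=\delta^{p/2}$ and
$$G(v_1,\dots,v_M)=\Phi(v_1,\dots,v_M)-F\Big(\sum_av_a\Big).$$
The function $G$ lies in the $M$-th tensor power of the space spanned by the features and the $k$ exponentials. That space has dimension $\lesssim1$. All values of $G$ and $R_a$ below are tame, by Proposition 3 and Hölder's inequality.

**Claim.** Let $u=(u_1,\dots,u_M)$ be any coupling of the slot laws. Let $\lambda^0,\lambda^1\in\{0,1\}^M$ satisfy $\sum_a\lambda_a^0u_a=\sum_a\lambda_a^1u_a$ almost surely. Then
$$\mathbb E|G(\lambda^1u)-G(\lambda^0u)|\lesssim\gamma^{1/(2M)}.\tag{8}$$

To prove this, follow $\lambda(t)=(1-t)\lambda^0+t\lambda^1$. The sum of the arguments is constant along this path. So $F$ does not change and the terms involving $\Psi$ cancel:
$$\frac{d}{dt}G(\lambda(t)u)=\sum_a(\lambda_a^1-\lambda_a^0)R_a(\lambda(t),u).$$

For fixed $t$, the function $R_a$ lies in a tensor product of spaces of dimension $\lesssim1$. These are spanned by the entries of $f(\lambda_lu_l)$, $\partial_{\lambda_l}f(\lambda_lu_l)$ and $u_l\otimes f(\lambda_lu_l)$. Let $u'$ have independent slots. Lemma 2, Jensen's inequality and (2) give
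$$\int_0^1\mathbb E|R_a(\lambda(t),u)|\,dt\lesssim\Big(\int_0^1\mathbb E|R_a(\lambda(t),u')|^M\,dt\Big)^{1/M}\lesssim\gamma^{1/(2M)}.$$
The last step uses $\mathcal E(\theta)\lesssim\gamma^2$ and the fact that the pair $(\lambda^0,\lambda^1)$ has probability $4^{-M}$ in (4). This proves the claim.

**Step 1: split the perturbation.** Let $x=z+\tau g$ and $w=-s\tau g$, so that $sx+w=sz$. Let $\xi_1,\dots,\xi_q$ be independent $\mathcal N(0,s^2\tau^2I/q)$ vectors, independent of $(z,g)$. Define $x'$ by
$$sx'=sz+\sum_l\xi_l=sx+w+\sum_l\xi_l.$$
Then $x'$ has the law of the design, so $\|G(sx',0,\dots,0)\|_{L^2}\lesssim\gamma$. By (8) and then (2),
$$\|G(0,sx,w,\xi_1,\dots,\xi_q,0,0)\|_{L^M}\lesssim\gamma^{1/(4M^2)}.\tag{9}$$

**Step 2: make the pieces dependent.** Let $H(x,w)$ be the $L^M$ norm of the same expression over $\xi_1,\dots,\xi_q$ alone. The left side of (9) equals $\|H\|_{L^M}$.

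Let $\tilde\xi_1,\dots,\tilde\xi_q$ have the same marginals as the $\xi_l$, with arbitrary dependence on each other and on $(z,g)$. The envelopes in Lemma 2 do not depend on $(x,w)$. So, almost surely,
$$|G(0,sx,w,\tilde\xi_1,\dots,\tilde\xi_q,0,0)|\le H(x,w)\prod_lW_l(\tilde\xi_l),$$
where $\|W_l(\tilde\xi_l)\|_{L^M}\lesssim1$. Since $q+1\le M$, Hölder's inequality gives
$$\mathbb E|G(0,sx,w,\tilde\xi_1,\dots,\tilde\xi_q,0,0)|\lesssim\gamma^{1/(4M^2)}.\tag{10}$$

**Step 3: cancel $z$.** Take $v,v'$ independent of $(z,g)$. The vector $v+\iota v'-sz$ is $\sqrt3s$-sub-Gaussian. Our choice of $q$ ensures that $q/q_0$ is an integer and that $\sqrt3s\le(q/q_0)\,s\tau/\sqrt q$. By Lemma 1, we may therefore choose the dependence in Step 2 so that
$$\sum_l\tilde\xi_l=v+\iota v'-sz.$$
The arguments in (10) now sum to $v+\iota v'$. A second use of (8) gives
$$\mathbb E|G(0,\dots,0,v,\iota v')|\lesssim\gamma^{1/(4M^2)}.$$
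By (2), the $L^4$ norm is $\lesssim\gamma^{1/(32M^2)}=\delta^{16}$. ∎

## F Proof of Theorem 1

**The regression succeeds.** Let $\theta^\circ$ correspond to
$$\Phi=\sum_j\pi_j\prod_ah_j(v_a),\qquad\Psi_\ell=\mathrm i\sum_j\pi_j\beta_{j\ell}\prod_ah_j(v_a).$$
Its defects are
$$R_a=\sum_j\pi_j\Big[(\partial_{\lambda_a}-\mathrm i\langle\beta_j,u_a\rangle)h_j(\lambda_au_a)\Big]\prod_{a'\ne a}h_j(\lambda_{a'}u_{a'}).$$
Every slot law is $4S$-sub-Gaussian, and the slots are independent. Proposition 3 thus gives $\mathcal E(\theta^\circ)\lesssim\delta^p$. It also gives $\|\theta^\circ\|\le N^{C_1}$ for some $C_1$ that does not depend on $\kappa$. This defines $C_1$.

With the exact labels of the projected model, (1) shows that $\mathcal L-\mathcal E$ is constant. Using the observed labels changes $\mathcal L$ by $\lesssim\delta^p$, uniformly on the ball $\|\theta\|\le N^{C_1}$.

Each term of $\widehat{\mathcal L}$ is a quadratic with $\lesssim1$ coefficients, all tame. Bounding their variances gives $\mathbb E\sup_\theta|\widehat{\mathcal L}-\mathcal L|\lesssim\delta^{p+1}$ on the ball. With probability at least $1-\delta$, the minimizer therefore satisfies $\mathcal E\lesssim\delta^p$, and Proposition 4 applies.

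**The inputs of Refit are accurate.** Let $Z=n^{-1/2}[\varphi(v_1),\dots,\varphi(v_n)]$ and $\Sigma=\mathbb E\,\varphi(sg)\varphi(sg)^*$. Then
$$(Z^*Z)_{aa'}=\frac{F(v_{a'}-v_a)}n,\qquad(Z^*D_\ell Z)_{aa'}=\frac{\partial_\ell F(v_{a'}-v_a)}{\mathrm in},\qquad(Z^*\varphi(0))_a=\frac{F(-v_a)}{\sqrt n}.$$

Shifting $\mathcal N(0,s^2I)$ by $he_\ell$ gives a density ratio of $L^2$ norm at most 2. By Proposition 4 and Cauchy–Schwarz, the shifted values of $\hat F$ have $L^2$ error $\lesssim\delta^{16}$. Since $|\partial_\ell^2F|\le1$, the difference quotients have $L^2$ error $\lesssim\delta^{16}/h+h$.

The omitted diagonals have Frobenius norm at most $n^{-1/2}$. Also $\mathbb E\|ZZ^*-\Sigma\|_F\le n^{-1/2}$. Hence each of
$$\|\hat G-Z^*Z\|,\qquad s\|\hat G_\ell-Z^*D_\ell Z\|,\qquad\|\hat\gamma-Z^*\varphi(0)\|,\qquad\|ZZ^*-\Sigma\|$$
has expectation $\lesssim\delta^8$. With probability at least $1-\delta$, all are at most $\delta^6$.

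**The output is a sketch.** The matrix $Z^*Z$ has trace one and rank at most $k$, so at least one eigenvalue is retained. Let $\tilde V=ZW$. Since $\|W\|^2\le\delta^{-3}$, we have $\|\tilde V^*\tilde V-I\|\le\delta^3$. The isometry $V=\tilde V(\tilde V^*\tilde V)^{-1/2}$ thus satisfies $\|V-\tilde V\|\le\delta^3$. It follows that
$$s\|A_\ell-V^*D_\ell V\|\le\delta^3+3s\delta^3\le\delta.$$

The range of $V$ is that of $ZU$. Therefore
$$\|P^\perp Z\|^2\le\|Z(I-UU^*)\|^2\le\delta^3+\delta^6,$$
and so
$$\mathbb E\|P^\perp\varphi(sg)\|^2=\operatorname{tr}(P^\perp\Sigma)\le3k\delta^3\le\delta^2.$$

Proposition 1 with $\xi=0$ now gives $\|P^\perp\varphi(0)\|\lesssim\delta^{3/2}$. We also have $\|W^*\hat\gamma-V^*\varphi(0)\|\le2\delta^3$. Hence $\|VW^*\hat\gamma-\varphi(0)\|\lesssim\delta^{3/2}$. Normalizing at most doubles this error, so $\|Vb-\varphi(0)\|\le\delta$. ∎

## G Proof of Theorem 2

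There are at most $\log_2(2S_\star/\delta)$ rounds. For $\kappa$ large, Proposition 2 and Theorem 1 show that, with probability at least $0.99$, we reach a sketch at a scale $S\in[S_\star,2S_\star]$. All dimensions and sample sizes in Steps 2–5 are at most $N^{C(\tau)}$. This gives the complexity bounds.

**Draw approximates a posterior mean.** Let $w=\beta_J+\eta g$ and $m(w)=\mathbb E[\beta_J\mid w]$. Define
$$\psi(w)=\chi(w_{d_0}I-D_{d_0})\cdots\chi(w_1I-D_1)\varphi(0),$$
$$\hat\psi(w)=\chi(w_{d_0}I-A_{d_0})\cdots\chi(w_1I-A_1)b.$$
The density of $w$ is $\|\psi\|^2$, and $m_\ell=\psi^*D_\ell\psi/\|\psi\|^2$. Draw samples from the density $\|\hat\psi\|^2$ and returns $\hat m_\ell=\hat\psi^*A_\ell\hat\psi/\|\hat\psi\|^2$.

The squared Fourier transform of $\chi$ is the density of $\mathcal N(0,1/(4\eta^2))$. Plancherel's theorem gives, with $u=c_4Sg$,
$$\int\|V\hat\psi-\psi\|^2\,dw=\mathbb E\big\|Ve^{\mathrm iu_{d_0}A_{d_0}}\cdots e^{\mathrm iu_1A_1}b-\varphi(u)\big\|^2.$$
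Apply (6) along the path from $0$ to $u$ that changes one coordinate at a time. Every point of this path is $c_4S$-sub-Gaussian. By (5), the right side is $\lesssim\delta^2$. Cauchy–Schwarz then gives
$$\int\big|\|\hat\psi\|^2-\|\psi\|^2\big|\,dw\lesssim\delta,\qquad\int\big|\hat\psi^*A_\ell\hat\psi-\psi^*D_\ell\psi\big|\,dw\lesssim\delta.$$
Since $\|m\|\le1$ and $\|\hat m\|\le2\sqrt k$, a maximal coupling of the two densities couples the output $\hat m$ with $(J,w)$ so that
$$\mathbb E\|\hat m-m(w)\|\lesssim\delta.\tag{11}$$

**The posterior mean is accurate.** Let $J'$ be an independent draw from the posterior of $J$ given $w$. Let $p_j$ be the density of $\mathcal N(\beta_j,\eta^2I)$. For $j\ne j'$,
$$\mathbb P(J=j,J'=j')\le\int\sqrt{\pi_j\pi_{j'}p_jp_{j'}}=\sqrt{\pi_j\pi_{j'}}\,e^{-\|\beta_j-\beta_{j'}\|^2/(8\eta^2)}.$$
Put $\Gamma=\mathbb P(\|\beta_{J'}-\beta_J\|>\Delta/10\mid J,w)$. For $C_0$ large,
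$$\mathbb E\Gamma\le ke^{-\Delta^2/(800\eta^2)}\le e^{-60L}.$$

Under either hypothesis of the theorem, projected regressors within $\Delta/10$ of each other are within $\epsilon/10$. Hence $\|m(w)-\beta_J\|\le\epsilon/10+2\Gamma$.

Combine this with (11), the projection error $\delta^p$, Markov's inequality and a union bound. With probability at least $0.98$, each of the $n'$ draws is within $\epsilon/5$ of the original regressor indexed by its coupled label. These labels are independent with law $\pi$.

**Clustering.** At most one draw per label is chosen in Step 5, so $\hat\nu$ has at most $k$ atoms. After it is moved, each draw is within $3\epsilon/5$ of its regressor.

The label frequencies have expected total variation distance at most $\frac12\sqrt{k/n'}$ from $\pi$. So, with probability at least $0.98$, this distance is at most $\epsilon^2/200$ and every label occurs. This gives the Hausdorff bound, and
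$$W_2(\hat\nu,\nu^*)\le3\epsilon/5+\sqrt{4\epsilon^2/200}\le\epsilon.$$
The failure probabilities sum to less than $0.1$. ∎

## H Proof of Theorem 3

As in Appendix G, we reach a sketch at a scale $S\ge C_0\sqrt L/\sigma$ with probability at least $0.99$. Projection changes the true conditional law by $\lesssim\delta^p$ in expected total variation. It therefore suffices to compare $\hat p$ with the conditional density $p^*$ of the projected model.

The characteristic functions of $\hat p(\cdot\mid x)$ and $p^*(\cdot\mid x)$ are
$$e^{-\sigma^2t^2/2}\,b^*e^{\mathrm itA_x}b\qquad\text{and}\qquad e^{-\sigma^2t^2/2}\,\varphi(0)^*\varphi(tx).$$
Let $T=c_4S/2$. For $|t|\le T$, the vector $tx$ is $c_4S$-sub-Gaussian. By (5) and (6), the two characteristic functions then differ by $\lesssim\delta$ in $L^2$. For all $t$, both have modulus at most $e^{-\sigma^2t^2/2}$. By Plancherel's theorem, for $C_0$ and $\kappa$ large,
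$$\mathbb E_x\int(\hat p-p^*)^2\,dy\le N^C\delta^2+\int_{|t|>T}e^{-\sigma^2t^2}\,dt\le(\epsilon/4)^4.$$

Take $R=6/\epsilon$. Since $\mathbb Ey^2\le3$,
$$\mathbb E_x\int(p^*-\hat p)_+\,dy\le\mathbb P(|y|>R)+\sqrt{2R}\,(\epsilon/4)^2\le0.6\,\epsilon.$$

Finally, both conditional densities are invariant under $(x,y)\mapsto(-x,-y)$. The bound therefore also holds for the design before symmetrization. ∎
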